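# A Projection Proof That ORFit Finds the Nearest Interpolant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal Recursive Fitting (ORFit) trains an overparameterized model on a stream of data without revisiting old datapoints. The main theorem of Min, Cho and Azizan says that, for a linear model with enough memory, each iterate is the interpolant nearest to the initialization. We give a one-paragraph proof. Take any interpolant and project it onto the growing spans of the features: these projections obey the ORFit update rule, so they are the iterates. Feasibility, optimality and uniqueness follow together, with no Lagrange multipliers and no lemma on the preservation of old predictions. The proof covers vector outputs and the memory-limited algorithm. We also determine exactly how much memory the theorem needs, which corrects its stated range for vector outputs. Finally, we deduce the batch, local and nonlinear versions.

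## 1 Introduction

An overparameterized linear model fits its training data in many ways, so one wants to know which fit an algorithm selects. Min, Cho and Azizan [1] settled this for ORFit, a one-pass method built on orthogonal gradient descent [2]. Their Theorem 4.2 says that ORFit selects the interpolant nearest to its initialization. This is what ties one pass of ORFit to the limit of multi-pass stochastic gradient descent.

The proof in [1, Appendix D] follows the iterates and uses two facts about them: they fit all the data seen so far, and their displacement from the initialization lies in the span of the features. It then checks the Karush–Kuhn–Tucker (KKT) conditions. A second route, described in [1] and developed in [3], shows that each step solves a local problem and passes from the local problems to the global one.

The shortest earlier proof we know is the classical *row-space argument*. It establishes the same two facts, and replaces the KKT conditions by the criterion that an interpolant whose displacement lies in the feature span is the nearest one (see, e.g., [4, §11.1]). This leaves a question:

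> *Can fitting and optimality be obtained from a single statement about the iterates?*

They can, if one starts from an arbitrary interpolant and recovers the iterates from it.

### 1.1 Contributions

- We prove the theorem through one identity, which expresses the iterate as a projection of every interpolant. (§4.1, Appendix A)
- We show that, with $c$ outputs and room for $m$ vectors, the conclusion at step $i$ holds for all admissible data exactly when $(i-1)c\le m$. (§4.2)
- We obtain the local and nonlinear characterizations, which have separate proofs in [1], in a few lines each. (§4.1, §5)

### 1.2 Connections to Related Work

The scalar recursion without a memory limit is older than ORFit. It is Huang's method for linear systems [5], whose nearest-solution property and triangular (implicit LQ) structure are well known [6, 7]. It also appears as the orthogonalized projection algorithm of adaptive control [8], and a block form appears in [9]. For scalar outputs, Peng and Vidal [10] show that ORFit, the ideal continual learner and a full-memory affine projection algorithm all find the minimum-norm solution.

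Our argument draws on two earlier ideas. Peng and Vidal depict the error of the affine projection algorithm as being projected onto the orthogonal complements of the growing feature spans, and identity (5) below expresses the same geometry. Expanding an unknown solution along the search directions, and recognizing the partial sums as the iterates, is the standard proof that conjugate direction methods terminate [11], [12, Theorem 5.1]. We claim neither idea as new. What we add is their use as the entire proof of the ORFit theorem: applied to an arbitrary solution of the underdetermined system, the expansion gives optimality too, and no coefficient has to be computed. Our proofs invoke no result from these papers.

## 2 Preliminaries

The model is $f(x;w)=\Phi(x)^\top w\in\mathbb R^c$, with parameter $w\in\mathbb R^p$ and initialization $w_0$. Datapoints $(x_1,y_1),\dots,(x_K,y_K)$ arrive in order, and we write $\Phi_k:=\Phi(x_k)\in\mathbb R^{p\times c}$. A vector $w$ *fits datapoint $k$* if $\Phi_k^\top w=y_k$.

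Let $V_k$ be the span of the columns of $\Phi_1,\dots,\Phi_k$, with $V_0=\{0\}$. Let $P_k$ be the orthogonal projector onto $V_k$. All norms are Euclidean.

## 3 Orthogonal Recursive Fitting

We recall Algorithm 2 of [1]. Besides the parameter, it stores a matrix $U_k$ with at most $m$ orthonormal columns and a diagonal matrix $\Sigma_k$, both initially empty. Taking $m=\infty$ gives ORFit without a memory limit.

### 3.1 Parameter Update

Step $k$ computes

$$
\tilde G_k=(I-U_{k-1}U_{k-1}^\top)\Phi_k,\qquad
w_k=w_{k-1}+\tilde G_k(\Phi_k^\top\tilde G_k)^{-1}(y_k-\Phi_k^\top w_{k-1}). \tag{1}
$$

As in [1], we assume throughout that the steps under discussion are defined, that is, each $\Phi_k^\top\tilde G_k$ is invertible. Formula (1) then solves $\Phi_k^\top(w_{k-1}+\tilde G_ka)=y_k$ for its unique solution $a$. In words,

$$
w_k\text{ is the only point of }w_{k-1}+\operatorname{range}\tilde G_k\text{ that fits datapoint }k. \tag{2}
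$$

### 3.2 Memory Update

Let the columns of $B_k$ be an orthonormal basis of $\operatorname{range}\tilde G_k$. The algorithm sets $U_k=[U_{k-1}\;B_k]R_k$, where the orthogonal matrix $R_k$ and the diagonal matrix $\Sigma_k$ hold the left singular vectors and singular values of the square matrix

$$
\begin{bmatrix}\Sigma_{k-1}&U_{k-1}^\top\Phi_k\\0&B_k^\top\tilde G_k\end{bmatrix}.
$$

If $U_k$ has more than $m$ columns, only the leading $m$ columns and singular values are kept.

Suppose $(i-1)c\le m$. Each step adds $c$ columns, so none is dropped before $w_i$ is computed. Until then the memory update is Gram–Schmidt followed by a change of orthonormal basis. Hence, for $k\le i$, the columns of $U_{k-1}$ are an orthonormal basis of $V_{k-1}$, and

$$
\operatorname{range}\tilde G_k=(I-P_{k-1})V_k. \tag{3}
$$

Each $\tilde G_k$ has rank $c$, so $\dim V_i=ic$. The first $i$ datapoints thus impose linearly independent equations, and some vector fits them all.

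## 4 Theoretical Results

### 4.1 Characterizing the Iterates

Take $w_0=0$ for intuition. The first $k$ predictions depend on a parameter $w$ only through $P_kw$. If $w$ is an interpolant, the path $0,P_1w,P_2w,\dots$ therefore fits one more datapoint at each step, moving only along the newly added directions. By (2), ORFit is the only such path. The theorem records this; its proof is in Appendix A.

**Theorem 4.1.** *Let $(i-1)c\le m$. Every $w$ that fits the first $i$ datapoints gives rise to the same vector $w_0+P_i(w-w_0)$, namely the ORFit iterate, and this iterate is the unique solution of*

$$
\min_w\ \|w-w_0\|\quad\text{s.t.}\quad\Phi_k^\top w=y_k\quad(k=1,\dots,i). \tag{4}
$$

*That is, $w_i$ solves (4), and every feasible $w$ satisfies*

$$
w_i-w_0=P_i(w-w_0). \tag{5}
$$

**Remark 4.1 (Comparison of proofs).** The three proofs below share the description of the algorithm in §3. They differ as follows.

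| | Proof in [1] | Row-space argument | Appendix A |
|---|---|---|---|
| Needs that a step preserves old predictions | yes | yes | no |
| Facts carried along the iterates | fit and span | fit and span | identity (5) |
| Source of optimality | KKT conditions | row-space criterion | a projection shortens vectors |

The one extra input we use is that independent linear equations have a solution. The row-space argument is already short, so the gain in length over it is modest. The simplification is structural: one induction claim replaces two, and the absence of forgetting becomes a consequence instead of a prerequisite.

**Remark 4.2 (Batches).** Nothing requires the matrices $\Phi_k$ to have equal width. If $\Phi_k$ has $c_k$ columns, the same proof works whenever $c_1+\dots+c_{i-1}\le m$. This covers Batch-ORFit [1, §3.4].

Identity (5) also shows that any earlier iterate can replace $w_0$. The case $j=i-1$ below is the local characterization of [1, Proposition 4.4]; the proof is in Appendix B.

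**Corollary 4.2.** *Let $(i-1)c\le m$ and $0\le j\le i$. Among the vectors that fit the first $i$ datapoints, $w_i$ is the unique one nearest to $w_j$.*

### 4.2 Sharpness of the Memory Condition

Theorem 4.2 of [1] is stated for $i\le m$, and its proof analyzes the recursion without truncation. Theorem 4.1 covers that recursion for all $c$ and $i$. For the memory-limited algorithm, it covers $i\le m+1$ when $c=1$. It covers the same range for every $c$ if the limit is read as $m$ datapoints, that is, $mc$ vectors.

If $m$ counts vectors, as in Algorithm 2 of [1], then $i\le m$ is not sufficient for vector outputs. In fact, our condition cannot be weakened; the proof is in Appendix C.

**Proposition 4.3.** *Let $c,m,i$ be positive integers with $(i-1)c>m$. There are $K=i$ datapoints, with $p=ic$ and linearly independent features, on which every step of ORFit is defined but $w_i$ does not fit the first datapoint.*

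For example, $c=3$ and $i=m=2$ give a failure within the range $i\le m$. Theorem 4.1 thus proves the original statement for every triple $(c,m,i)$ for which it is true.

## 5 Extension to Nonlinear Models

For a differentiable model, write $f_k(w):=f(x_k;w)\in\mathbb R^c$. ORFit then runs as in §3, with $\Phi_k$ the transposed Jacobian of $f_k$ at $w_{k-1}$ and with residual $y_k-f_k(w_{k-1})$ in (1). The next statement is the nearest-point assertion of [1, Theorem 6.1], extended to vector outputs; the proof is in Appendix D.

**Corollary 5.1.** *Let $(i-1)c\le m$. Then $w_i$ is the unique point nearest to $w_0$ among the solutions $w$ of*

$$
f_k(w_{k-1})+\Phi_k^\top(w-w_{k-1})=y_k\qquad(k=1,\dots,i). \tag{6}
$$

## 6 Conclusion

Until it discards a direction, ORFit traces the successive projections of any interpolant. This single fact proves the nearest-interpolant theorem and yields its batch, local and nonlinear forms. After a direction is discarded, old predictions can change at the very next step. Quantifying that change, a problem raised in [1], is not addressed here.

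## Appendix A. Proof of Theorem 4.1

Let $w$ be any vector that fits the first $i$ datapoints (one exists by §3.2), and put

$$
u_k:=w_0+P_k(w-w_0)\qquad(0\le k\le i).
$$

Since $w-u_k\perp V_k$, the point $u_k$ fits the first $k$ datapoints. By (3),

$$
u_k-u_{k-1}=(I-P_{k-1})P_k(w-w_0)\in\operatorname{range}\tilde G_k .
$$

So by (2), if $w_{k-1}=u_{k-1}$ then $w_k=u_k$. As $u_0=w_0$, we get $w_i=u_i$, which is (5). Hence $w_i$ is feasible for (4), and

$$
\|w_i-w_0\|=\|P_i(w-w_0)\|\le\|w-w_0\|,
$$

with equality only if $P_i(w-w_0)=w-w_0$, that is, only if $w=w_i$. ∎

## Appendix B. Proof of Corollary 4.2

Let $w$ fit the first $i$ datapoints. By (5) at step $j$, we have $w_j-w_0\in V_j\subseteq V_i$. Subtracting $w_j-w_0=P_i(w_j-w_0)$ from (5) gives $w_i-w_j=P_i(w-w_j)$. Thus $\|w_i-w_j\|\le\|w-w_j\|$, with equality only if $w=w_i$. ∎

## Appendix C. Proof of Proposition 4.3

Put $n=(i-1)c$ and $w_0=0$, and let $e_1,\dots,e_{n+c}$ be the standard basis of $\mathbb R^p$. Take

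$$
[\Phi_1\ \cdots\ \Phi_{i-1}]=[e_1\ \ 2e_2\ \cdots\ ne_n],\qquad y_1=\dots=y_{i-1}=0,
$$

$$
\Phi_i=[e_1+e_{n+1}\ \ e_{n+2}\ \cdots\ e_{n+c}],\qquad y_i=(2,0,\dots,0)^\top .
$$

For $k<i$, the new features are orthogonal to all earlier ones and hence to the memory. So $\tilde G_k=\Phi_k$ and the step is defined. The residuals vanish, so $w_{i-1}=0$.

These $n$ features are orthogonal with distinct lengths, and truncation keeps the directions of the $m$ longest. Thus $U_{i-1}$ spans $e_{n-m+1},\dots,e_n$. Since $m<n$, it is orthogonal to $\Phi_i$. Therefore $\tilde G_i=\Phi_i$ and $\Phi_i^\top\tilde G_i=\operatorname{diag}(2,1,\dots,1)$, and (1) gives $w_i=e_1+e_{n+1}$. The first entry of $\Phi_1^\top w_i$ is $1$, whereas $y_1=0$. ∎

## Appendix D. Proof of Corollary 5.1

Fix the run, and with it the matrices $\Phi_k$. As in [1, §6], define $\hat y_k:=y_k-f_k(w_{k-1})+\Phi_k^\top w_{k-1}$. Then $\hat y_k-\Phi_k^\top w_{k-1}=y_k-f_k(w_{k-1})$, so the run coincides with that of linear ORFit on the data $(\Phi_k,\hat y_k)$. The constraints (6) read $\Phi_k^\top w=\hat y_k$, and Theorem 4.1 applies. ∎
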